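# Dual greedy systems, minimal obstructions, and strongly perfect graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

The dual greedy algorithm solves a linear program with a $\{0,1\}$ constraint matrix by letting a choice function select the tight inequalities. Fujishige showed that the systems it solves with a substitutable choice function come from abstract convex geometries. We ask what remains of this classification without substitutability. We prove that deciding whether an explicitly listed system is dual greedy in Fujishige's sense is $\Sigma_2^p$-complete. For the stable set inequalities of a graph, some choice function makes the algorithm optimal exactly when the graph is strongly perfect. We prove that every strongly perfect graph on $n\ge1$ vertices is an induced subgraph of a minimal non-strongly-perfect graph on $18n+14$ vertices, and that the class of these minimal graphs is not in NP unless NP = coNP. We also prove that, unless P = NP, no polynomial algorithm finds a stable set meeting all maximal cliques, even in a graph promised to be strongly perfect.

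*Keywords:* Dual greedy algorithm; Choice function; Strongly perfect graph; Forbidden induced subgraph; Polynomial hierarchy

## 1. Introduction

We study the systems of linear inequalities over which every nonnegative linear objective can be maximized by choosing tight inequalities greedily. The basic example is a polymatroid [5]. Further examples were found by Faigle and Kern [7] and Krüger [16] for posets, and by Kashiwabara and Okamoto [15] for convex geometries. Fujishige [8] defined dual greedy systems for a general choice function and proved that a substitutable one always leads back to a convex geometry. Hirai [12] studied the underlying fans without substitutability.

For the stable set inequalities of a graph, the algorithm must choose a *strong stable set*, that is, a stable set meeting every maximal clique. Graphs in which every nonempty induced subgraph has one are the *strongly perfect graphs* of Berge and Duchet [2]. Ravindra [18] conjectured a list of their minimal forbidden induced subgraphs, and Wang [21] determined the claw-free ones. The conjectured list is incomplete. Chudnovsky, Dibek, and Seymour [4] added several infinite families and remarked that a complete list appears out of reach. Strong stable sets can be found efficiently in Meyniel graphs (see [3]). Deciding their existence is NP-hard [13], even in weakly chordal graphs [14], but this does not address strongly perfect graphs, where existence is guaranteed.

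We prove three main results, which show what is lost with substitutability.

- Recognizing dual greedy systems is $\Sigma_2^p$-complete (Theorem 4.2). The system is listed explicitly and the definition is that of [8], under which every listed inequality must be used.
- Every strongly perfect graph is an induced subgraph of a minimal non-strongly-perfect graph of linear size (Theorem 6.2). Moreover, unless NP = coNP, these minimal graphs have no description by polynomially checkable certificates (Corollary 7.3).
- A strong stable set can be found in polynomial time in every strongly perfect graph if and only if P = NP (Theorem 7.2).

The last two results concern optimality of the algorithm alone and do not impose the uniqueness assumption of [8].

## 2. Dual greedy systems and safe sets

Let $E$ be a set of $n\ge1$ elements, let $\mathcal A$ be a family of nonempty subsets of $E$ containing all singletons, and let $f:\mathcal A\to\mathbb R$. Write $x(A)=\sum_{e\in A}x(e)$ and consider the system

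$$x(A)\le f(A)\qquad(A\in\mathcal A). \tag{2.1}$$

A *choice function* assigns to each nonempty $X\subseteq E$ a member $C(X)\in\mathcal A$ with $C(X)\subseteq X$. Given $w\in\mathbb R_+^E$, the algorithm of [8] runs as follows.

> Start with $w'=w$ and $X=E$. For $i=1,\dots,n$:
>
> 1. Let $A_i=C(X)$, choose $e_i\in A_i$ minimizing $w'$, and let $\lambda_i=w'(e_i)$.
> 2. Subtract $\lambda_i\chi_{A_i}$ from $w'$ and delete $e_i$ from $X$.

Here $\chi_A$ is the characteristic vector of $A$. A run yields an expression

$$w=\sum_{i=1}^n\lambda_i\chi_{A_i}. \tag{2.2}$$

It also yields a *greedy solution*, the unique solution of the triangular system $x(A_i)=f(A_i)$, $i=1,\dots,n$. The assumptions of [8] are the following.

(A0) Every member of $\mathcal A$ occurs in some run.

(A1) For each $w$, the nonzero terms of (2.2) do not depend on how ties are broken.

(A2) Every greedy solution satisfies (2.1).

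Under (A2), the greedy solution maximizes $w\cdot x$ subject to (2.1), and (2.2) gives an optimal dual solution. The system is *dual greedy* if some choice function satisfies (A0)–(A2). We call it *weakly dual greedy* if some choice function satisfies (A2). The classification in [8] also assumes substitutability, $C(X)\setminus\{e\}\subseteq C(X\setminus\{e\})$ for $e\in C(X)$. We do not assume this.

The *restriction* of (2.1) to a nonempty $X\subseteq E$ consists of the inequalities with $A\subseteq X$. Let $P_X\subseteq\mathbb R^X$ be its polyhedron. Every point of $P_X$ extends to a point of $P_E$, by making the other coordinates sufficiently negative. A point of $P_X$ is coordinatewise maximal if and only if every element of $X$ lies in a tight set.

Call a member $A\subseteq X$ *safe for $X$* if it is tight at every maximal point of $P_X$. The recession cone of $P_X$ is $-\mathbb R_+^X$. Hence vertices are maximal, and maximal points are convex combinations of vertices. So $A$ is safe if and only if it is tight at every vertex of $P_X$.

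Fix a choice function. A *leader* of a nonempty set $Y$ is a set $C(X)$ such that $X$ occurs in some run and $C(X)\subseteq Y\subseteq X$. A leader $A$ of $Y$ is also a leader of every set between $A$ and $Y$.

**Lemma 2.1.** *A set that receives a positive coefficient in a run is a leader of the support of the current $w'$. Conversely, every leader of the support of $w$ is the first set to receive a positive coefficient in some run on $w$. In particular, every nonempty set has a leader.*

**Proof.** The vector $w'$ vanishes outside the current $X$, and a positive coefficient means that $w'$ is positive on $C(X)$. This proves the first assertion. For the second, let the leader be $C(X)$. The elements whose deletion leads to $X$ have weight zero under $w$, so a run on $w$ may begin with the same deletions. The last assertion follows by running the algorithm on a characteristic vector. $\square$

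**Theorem 2.2.** *If $C$ satisfies (A2), then every leader of a set is safe for that set. If $C(X)$ is safe for $X$ for every nonempty $X$, then $C$ satisfies (A2). Thus (2.1) is weakly dual greedy if and only if every nonempty set has a safe member.*

**Proof.** Assume (A2). Let $A$ be a leader of $Y$ and let $z$ be a maximal point of $P_Y$. Let $w$ be the sum of the characteristic vectors of the members tight at $z$. Its support is $Y$, and any extension of $z$ to $P_E$ maximizes $w\cdot x$. By Lemma 2.1, some optimal dual solution gives $A$ a positive coefficient. Complementary slackness gives $z(A)=f(A)$.

Now suppose that every $C(X)$ is safe. Consider a run and put $X_i=\{e_i,\dots,e_n\}$. We show by downward induction that the greedy solution restricts to a maximal point of $P_{X_i}$. Take its restriction to $X_{i+1}$, which is the empty vector if $i=n$, and give $e_i$ the largest feasible value. Every element of $X_i$ now lies in a tight set, so the point is maximal and $A_i$ is tight. The equation for $A_i$ shows that the value at $e_i$ is that of the greedy solution. $\square$

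For constructions it is convenient to substitute $y(e)=f(\{e\})-x(e)$. This puts (2.1) into the *covering form*

$$y(A)\ge p(A)\quad(A\in\mathcal A),\qquad\text{where } p(\{e\})=0\ \text{ for all }e\in E. \tag{2.3}$$

Maximal points become minimal points. A feasible $y$ is minimal if and only if each of its positive coordinates belongs to a tight set $A$. That coordinate is then at most $p(A)$.

## 3. Choice functions and priorities

A choice function has exponentially many values. Under (A0) and (A1) it can be replaced by pairwise comparisons.

A *priority* is an asymmetric relation $\succ$ between intersecting members of $\mathcal A$ such that $B\succ A$ whenever $A\subsetneq B$. It need not be transitive or acyclic. A member $A\subseteq X$ is a *winner in $X$* if $A\succ B$ for every other member $B\subseteq X$ that meets $A$. A winner is inclusionwise maximal among the members contained in $X$, and distinct winners in $X$ are disjoint.

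**Theorem 3.1.** *System (2.1) is dual greedy if and only if there is a priority for which every nonempty $X\subseteq E$ has a safe winner.*

**Proof.** Let $C$ satisfy (A0)–(A2). For distinct intersecting members, put $A\succ B$ if $A$ is a leader of $A\cup B$.

Suppose that both $A$ and $B$ were leaders of $A\cup B$. By Lemma 2.1, each receives coefficient 1 in some run on $\chi_{A\cup B}$. By (A1) they do so in the same run, which contradicts (2.2) at an element of $A\cap B$. Thus $\succ$ is asymmetric. By (A0), every member is a leader of itself, so $\succ$ is a priority. A leader of $X$ is a winner in $X$, and it is safe by Theorem 2.2.

Conversely, let $C(X)$ be a safe winner in $X$. Then (A2) holds by Theorem 2.2, and every leader of a set is a winner in it. No member other than $A$ can be a winner in $A\in\mathcal A$. Hence $A$ is its own leader, and (A0) follows.

To prove (A1), define a *reduction* of $w\ne0$ to be the subtraction of $(\min_{e\in A}w(e))\chi_A$ for a leader $A$ of its support. The positive steps of a run are reductions. We show by induction on the size of the support that all sequences of reductions from $w$ to $0$ have the same terms.

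Let two sequences begin with $\alpha\chi_A$ and $\beta\chi_B$. If $A=B$, the induction hypothesis applies. Otherwise $A$ and $B$ are disjoint, so either reduction remains available, with the same coefficient, after the other. By induction, each sequence consists of these two terms and the terms for $w-\alpha\chi_A-\beta\chi_B$. $\square$

**Remark 1.** Theorems 2.2 and 3.1 show that both notions of greediness pass to restrictions. These two criteria are close in spirit to Hirai's work [12], where greedy fans arising from partial orders are related to reverse lexicographic triangulations.

## 4. Recognition of dual greedy systems

We start from the following $\Sigma_2^p$-complete problem [20]. Given a formula $\varphi$ in conjunctive normal form (CNF) and some of its variables $\xi_1,\dots,\xi_k$, can these variables be assigned values that leave $\varphi$ unsatisfiable? We may assume that $k\ge1$ and that $\varphi$ has $m\ge1$ clauses, all nonempty.

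Construct a mixed graph $\Gamma$ with vertices $s_1,\dots,s_{k+m}$, indexed cyclically, and a *stage* between $s_i$ and $s_{i+1}$ for each $i$. For $i\le k$, the stage has an undirected edge $a_ib_i$ and the arcs

$$s_i\to t_i\to a_i,\qquad b_i\to t_i'\to s_{i+1},\qquad s_i\to\bar t_i\to b_i,\qquad a_i\to\bar t_i'\to s_{i+1}.$$

Label $t_i,t_i'$ by $\xi_i$ and $\bar t_i,\bar t_i'$ by $\neg\xi_i$. For $i=k+j$, the stage has a path $s_i\to c\to s_{i+1}$ for each literal of the $j$th clause, where $c$ is a new vertex labelled by that literal.

Two vertices *conflict* if their labels are complementary. The underlying graph is simple, all degrees are at least two, and conflicting vertices are nonadjacent. The use of conflicts follows the reduction for paths with forbidden pairs in [9].

**Lemma 4.1.** *Some assignment to $\xi_1,\dots,\xi_k$ leaves $\varphi$ unsatisfiable if and only if the undirected edges of $\Gamma$ can be oriented so that there is no conflict-free directed cycle.*

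**Proof.** Identify the orientation $a_i\to b_i$ with the value true for $\xi_i$, and the other orientation with false. Every directed cycle passes through every stage. In stage $i\le k$, a conflict-free cycle must traverse $a_ib_i$, so its labels there agree with the value of $\xi_i$. In the other stages it selects one literal from each clause. Hence such a cycle exists exactly when the assignment extends to a satisfying one. $\square$

**Theorem 4.2.** *Given an explicit list $\mathcal A$ and integers $f(A)$ in binary, it is $\Sigma_2^p$-complete to decide whether (2.1) is dual greedy.*

**Proof.** For membership, guess a priority. Its failure in Theorem 3.1 is certified by a nonempty set $X$ together with, for each winner in $X$, a vertex of $P_X$ at which that winner is slack. This certificate has polynomial size and can be checked in polynomial time.

For hardness we construct a system in covering form from $\Gamma$. For each edge $e=uv$, directed or not, take three elements $e_u,r_e,e_v$. If $e$ is an arc of $\Gamma$, take a fourth element $d_e$. Besides the singletons, the members are the following.

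- The *pendant* $\{e_v,d_e\}$, with $p=1$, for each arc $e$ of $\Gamma$ with head $v$.
- The *atom* $\{r_e,e_u\}$ of $u$, with $p=2$, for each edge $e$ and each end $u$ of $e$.
- The union $L_u$ of the atoms of $u$, with $p=2\deg u$, for each vertex $u$.
- The *guards* $\{e_u,e'_v\}$, for all conflicting vertices $u,v$ and edges $e\ni u$, $e'\ni v$. Number them from 1 and give the $j$th guard the value $p=2^{j+1}\Delta$, where $\Delta$ is the maximum degree of $\Gamma$.

The system has polynomial size. We use two facts about a nonempty set $X$ of elements.

(a) *If $X$ contains a guard, then its guard $g$ of largest index is safe.* Every other member in $X$ has value at most $p(g)/2$. If $g$ were slack at a minimal point, both its coordinates would therefore be at most $p(g)/2$, a contradiction.

(b) *If $X$ contains no guard, then every atom in $X$ is safe, except possibly an atom $\{r_e,e_v\}$ where $e$ is an arc of $\Gamma$ with head $v$ and all four elements of $e$ lie in $X$.* The inequalities for the $L_u$ are sums of atom inequalities and can be omitted from the description of the polyhedron. The polyhedron is then a product with one factor for each edge. A nonexceptional atom has an element lying in no other pair of its factor. If the atom were slack at a minimal point, this coordinate would be zero. The other coordinate would then exceed 2, which is impossible.

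Suppose that $\Gamma$ has an orientation as in Lemma 4.1. Call $L_u$ and the atoms of $u$ the *blocks* of $u$. Between intersecting members, give priority to guards over blocks, to blocks over pendants, and to pendants over singletons, and likewise across any two of these levels. Among guards prefer the larger index, and prefer $L_u$ to its atoms. Blocks of distinct vertices $u,v$ can intersect only if $uv$ is an edge, and then we prefer the block of its tail. This is a priority.

If $X$ contains a guard, (a) gives a safe winner. Suppose that $X$ contains an atom but no guard. The vertices having an atom in $X$ form a conflict-free set, so they induce an acyclic digraph. Let $u$ be a source of it. A maximal block of $u$ in $X$ is a winner. None of its atoms is exceptional in (b), because $u$ is a source, so it is safe. If $X$ contains neither an atom nor a guard, then any pendant in $X$ is a safe winner, and any singleton is one if there is no pendant. By Theorem 3.1, the system is dual greedy.

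Conversely, take a priority as in Theorem 3.1. For a nonempty conflict-free vertex set $U$, the maximal members in $\bigcup_{u\in U}L_u$ are the sets $L_u$, so one of these is a winner. Taking $U=\{u,v\}$ shows that $L_u$ and $L_v$ are comparable for every edge $uv$. Direct this edge from $u$ to $v$ if $L_u\succ L_v$. Then every nonempty conflict-free set has a source, so there is no conflict-free directed cycle.

It remains to show that an arc $e=(u,v)$ of $\Gamma$ keeps its direction. The maximal members in $L_u\cup L_v\cup\{d_e\}$ are $L_u$, $L_v$, and $\{e_v,d_e\}$. In the factor of $e$, with coordinates $(e_u,r_e,e_v,d_e)$, both

$$(0,2,1,0)\qquad\text{and}\qquad(2,0,2,0)$$

are minimal. The first makes $L_v$ slack, and the second makes the pendant slack. So the safe winner is $L_u$, and $L_u\succ L_v$. Lemma 4.1 completes the reduction. $\square$

**Remark 2.** Unless NP = coNP, neither dual greediness nor its failure has short certificates in general. For comparison, Monge sequences for transportation problems can be detected in polynomial time [1]. Theorem 4.2 is about systems rather than their polyhedra: the inequalities for the $L_u$ are redundant, and (A0) requires that they be used.

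## 5. Stable set systems

The *stable set system* of a graph $G$ consists of the inequalities $x(S)\le1$ for all nonempty stable sets $S$. The sufficiency in the next lemma is essentially Hoàng's method for weighted colouring [13].

**Lemma 5.1.** *The stable set system of $G$ is weakly dual greedy if and only if $G$ is strongly perfect. If $C$ satisfies (A2), then $C(V(G))$ is a strong stable set of $G$.*

**Proof.** The characteristic vector of a maximal clique of $G[X]$ is a maximal point of $P_X$. Hence a safe set for $X$ is strong in $G[X]$. Theorem 2.2 gives the necessity and the last assertion.

Conversely, let each $C(X)$ be strong in $G[X]$, and consider a run with $X_i=\{e_i,\dots,e_n\}$. A maximal clique of $G[X_{i+1}]$ extends to one of $G[X_i]$ by adding $e_i$ if possible. The extension meets $A_i$ exactly once. By downward induction from the empty clique, the greedy solution is the characteristic vector of a clique, so it is feasible. $\square$

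**Remark 3.** Convex geometries give only comparability graphs here. Indeed, suppose that the stable sets are exactly the sets of extreme points of the closed sets of a convex geometry. Put $u\le v$ if $u$ lies in the closure of $\{v\}$. A pair is a set of extreme points exactly when its elements are incomparable, so $G$ is the comparability graph of this order. For comparability graphs, the minimal forbidden subgraphs are known [10], and the maximal elements of the order form a strong stable set.

The remaining results rest on one construction. Start with a *base graph* $H$ and a collection of *units*. Unit $i$ has two distinct *supports* $a_i,b_i\in V(H)$ and a list of *options*, which are subsets of $V(H)\setminus\{a_i,b_i\}$. We require that the union $Z_i$ of its supports and options be stable in $H$, and that different units have disjoint supports.

For unit $i$, take a new graph $R_i$ consisting of a path $\pi_1\pi_2\cdots\pi_6$ and one isolated vertex for each option. Define $O(r)\subseteq Z_i$ for $r\in R_i$ as follows. For an isolated vertex it is the corresponding option, while

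$$O(\pi_2)=\{a_i\},\qquad O(\pi_5)=\{b_i\},\qquad O(\pi_1)=O(\pi_3)=O(\pi_4)=O(\pi_6)=\emptyset.$$

Form $G$ from the disjoint union of $H$ and the $R_i$ by adding

- all edges between $R_i$ and $R_j$ for $i\ne j$, and
- all edges between $r\in R_i$ and $V(H)\setminus O(r)$.

Let $W\subseteq V(G)$. Unit $i$ is *present* if $R_i$ meets $W$. We call $W$ *locked* if it contains the whole path and both supports of every present unit. A *cover* of $T\subseteq V(H)$ *in $W$* is a choice of at most one vertex $r_i\in R_i\cap W$ from each unit such that $T\subseteq\bigcup_iO(r_i)$. The empty set always has a cover.

**Lemma 5.2.** *Let $R$ be an induced subgraph of a path $\pi_1\cdots\pi_6$ together with some isolated vertices. Suppose that some subset of $\{\pi_2,\pi_5\}$ is marked. Unless $R$ contains the whole path and both vertices are marked, $R$ has a stable set $S$ such that $V(R)\setminus S$ is stable and every vertex outside $S$ has an unmarked neighbour.*

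**Proof.** Put the isolated vertices of $R$ in $S$. From a nontrivial component with at most one marked vertex, take a colour class with no marked vertex. A component with two marked vertices contains $\pi_2,\dots,\pi_5$, and by symmetry we may assume that it lacks $\pi_1$. Take its vertices of even index. The other vertices, $\pi_3$ and $\pi_5$, are adjacent to $\pi_4$. $\square$

For $S\subseteq V(H)$ and a clique $K$ of $H$ disjoint from $S$, let $S_K$ be the set of vertices of $S$ adjacent to all of $K$. In particular, $S_\emptyset=S$.

**Lemma 5.3.** *Let $W\subseteq V(G)$ be nonempty and put $W_0=W\cap V(H)$.*

(i) *If $W$ is not locked, then $G[W]$ has a strong stable set.*

(ii) *If $W$ is locked, then a stable set $S\subseteq W$ is strong in $G[W]$ if and only if $S\subseteq W_0$ and, for every clique $K\subseteq W_0\setminus S$ including the empty one, $S_K$ has no cover in $W$.*

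**Proof.** (i) Choose a present unit $i$ whose path or supports are not all in $W$, and let $R=G[R_i\cap W]$. Mark $\pi_2$ if $a_i\in W$ and $\pi_5$ if $b_i\in W$. Take $S$ from Lemma 5.2. Let $Y$ be the set of vertices of $W_0$ with no neighbour in $R$. Then $Y\subseteq Z_i$, so $S\cup Y$ is stable.

Let $Q$ be a maximal clique of $G[W]$ that misses $Y$. It contains at most one vertex of $Z_i$, and all its other vertices outside $R$ are adjacent to all of $R$. Let $R'$ consist of the vertices of $R$ adjacent to all of $Q\setminus R$. Then $R'$ is nonempty and is obtained from $R$ by deleting only isolated or marked vertices. The set $Q\cap R$ is a maximal clique of $R'$, so it is an edge or an isolated vertex of $R'$. Every edge meets $S$. Every isolated vertex of $R'$ lies in $S$, since a vertex outside $S$ keeps its unmarked neighbour. Thus $S\cup Y$ is strong.

(ii) Suppose that a strong stable set $S$ meets some $R_i$. Then $S\subseteq R_i\cup Z_i$. A clique containing $\{a_i,\pi_3,\pi_4\}$ has no other vertex in $R_i\cup Z_i$, so $S$ meets this triangle. Likewise $S$ meets $\{b_i,\pi_3,\pi_4\}$. It cannot contain both supports, because every vertex of $R_i$ is adjacent to one of them. Hence $S$ contains $\pi_3$ or $\pi_4$, and so $S\subseteq R_i$.

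A clique containing $\{a_i,\pi_1\}$ has no other vertex in $R_i$, so $\pi_1\in S$. Likewise $\pi_6\in S$. Then $\pi_2,\pi_5\notin S$, and cliques through the edges $\pi_2\pi_3$ and $\pi_4\pi_5$ force $\pi_3,\pi_4\in S$. This is a contradiction. Therefore every strong stable set lies in $W_0$.

Now let $S\subseteq W_0$ be stable. Suppose that a maximal clique $Q$ misses $S$, and put $K=Q\cap W_0$. Each vertex of $S_K$ lies in $O(r)$ for some $r\in Q\setminus W_0$. The vertices $r\in R_i$ with $O(r)\ne\emptyset$ are pairwise nonadjacent, so $Q$ contains at most one of them. This gives a cover of $S_K$.

Conversely, take a minimal cover of some $S_K$. Each of its sets $O(r_i)$ is stable and meets $S_K$, so it misses $K$. Hence $K$ and the vertices $r_i$ form a clique. No vertex of $S$ can be added to this clique, so $S$ is not strong. $\square$

We now specialize the base graph. One component of $H$ is obtained from a path $z_1z_2\cdots z_6$ by replacing $z_2$ and $z_5$ with nonempty stable sets $D_1$ and $D_2$. The rest of $H$ is obtained from a graph $J$, possibly empty, by replacing each vertex $j$ with a stable pair $T_j$. In each replacement the new vertices inherit the neighbours of the old one. Assume that each $T_j$ is the pair of supports of a unit, and that all other supports and all options lie in $D_1\cup D_2$. The sets $Z_i$ are then automatically stable.

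**Lemma 5.4.** *For such a base graph the following hold.*

(i) *Every strong stable set of $G$ contains exactly one of $D_1,D_2$, and the one it contains has no cover in $V(G)$.*

(ii) *Suppose that $J$ is strongly perfect, that $W\ne\emptyset$, and that $G[W]$ has no strong stable set. Then $W$ is locked, and one of the following holds:*

- *(α) $z_1,z_3,z_4,z_6\in W$, and each of $D_1\cap W$ and $D_2\cap W$ is nonempty and has a cover in $W$;*
- *(β) $W$ misses every $T_j$, and $(D_1\cup D_2)\cap W$ is nonempty and has a cover in $W$.*

**Proof.** (i) Apply Lemma 5.3(ii) to $V(G)$. Every $S_K$ is nonempty, so $S$ meets every edge of the first component of $H$, which is connected and bipartite. Thus $S$ meets that component in $D_1\cup\{z_4,z_6\}$ or in $D_2\cup\{z_1,z_3\}$. Take $K=\{z_1\}$ or $K=\{z_6\}$, respectively.

(ii) By Lemma 5.3(i), $W$ is locked, and so $W_0\ne\emptyset$. No set containing one of $z_1,z_3,z_4,z_6$ has a cover. Nor does a nonempty set $T_j\cap W$. Indeed, only its own unit could cover it, and if that unit is present, both supports lie in $W$ and only one can be covered.

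Suppose that (α) fails. Consider the subgraph of $z_1\cdots z_6$ represented in $W$, marking $z_2$ or $z_5$ if the corresponding set $D_k\cap W$ has a cover. Take the stable set given by Lemma 5.2. Take also a strong stable set of the subgraph of $J$ represented in $W$, if that subgraph is nonempty. Let $S$ consist of all vertices of $W_0$ representing a vertex of these two sets. It is stable and nonempty.

Let $K\subseteq W_0\setminus S$ be a nonempty clique. If $K$ is in the first component, it is a single vertex. Its unmarked neighbour from Lemma 5.2 gives a subset of $S_K$ with no cover. Otherwise, extend the clique of $J$ represented by $K$ to a maximal clique of the represented subgraph. That clique meets the chosen strong stable set, so $S_K$ contains a nonempty $T_j\cap W$ and again has no cover.

By Lemma 5.3(ii), $S$ itself must therefore have a cover. It follows that $W$ misses every $T_j$ and that $S$ contains none of $z_1,z_3,z_4,z_6$. Every vertex of $W_0\setminus S$ has a neighbour in $S$, so $S=(D_1\cup D_2)\cap W$. This is (β). $\square$

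Say that a unit is *busy* in a cover if the cover chooses one of its option vertices. A unit can cover at most one of its own supports, and none if it is busy. We shall use this repeatedly in the following form.

(∗) If a covered set contains both supports of a unit, then at least one of them lies in an option chosen by another unit. If the unit is busy, both do.

## 6. Minimal obstructions

Since greediness passes to restrictions, it is determined by the minimal systems that lack it. We show that these minimal systems contain all greedy ones. Mayhew, Newman, and Whittle [17] proved a theorem of this form for real-representable matroids. With arbitrary right-hand sides, a short construction suffices.

**Theorem 6.1.** *Every dual greedy system on $n\ge3$ elements is a restriction of a system on $2n$ elements that is not even weakly dual greedy, but whose proper restrictions are all dual greedy. The same holds if the given system and the proper restrictions are only required to be weakly dual greedy.*

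**Proof.** Use the covering form. Fix a feasible point $y^0$ and a number $M>y^0(E)$, so that $M>p(A)$ for all $A\in\mathcal A$. Add a copy $E'=\{e':e\in E\}$ of $E$ with its singletons, and the inequalities

$$y(e)+y(e')\ge M\quad(e\in E),\qquad y(E')\ge(n-1)M. \tag{6.1}$$

If a priority is given, extend it by putting $E'$ first and the pairs $\{e,e'\}$ next.

Let $X$ be a nonempty proper subset of $E\cup E'$. If $E'\subseteq X$, then $X$ contains at most $n-1$ of the pairs. Were $E'$ slack at a minimal point, each positive $y(e')$ would lie in a tight pair, giving the contradiction $y(E')\le(n-1)M$. So $E'$ is safe.

If $E'\not\subseteq X$, any pair $\{e,e'\}\subseteq X$ is safe, since slackness would force $y(e')=0$ and $y(e)>M$. If there is no such pair either, use a safe set (or safe winner) for $X\cap E$, or a singleton if $X\cap E=\emptyset$. When a priority is given, all these sets are winners. Theorems 2.2 and 3.1 give the assertion about proper restrictions.

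The whole system has no safe set. The point with $y(e)=y^0(e)$ and $y(e')=M-y^0(e)$ is minimal, and it makes $E'$ and all its singletons slack. For $a\in E$, the point

$$y(a)=0,\quad y(a')=(n-1)M,\qquad y(e)=M,\quad y(e')=0\quad(e\ne a)$$

is also minimal. It makes $\{a,a'\}$ and every member of $\mathcal A$ other than $\{a\}$ slack. $\square$

The system just constructed is not a stable set system. The units of Section 5 allow us to stay within graphs.

**Theorem 6.2.** *For every graph $J$ on $n\ge1$ vertices one can construct, in polynomial time, a graph $G(J)$ on $18n+14$ vertices that contains $J$ as an induced subgraph and has no strong stable set. If $J$ is strongly perfect, then so is every proper induced subgraph of $G(J)$.*

**Proof.** Let $V(J)=\{1,\dots,n\}$. Use the base graph of Lemma 5.4 with

$$D_1=\{a_0,b_0,\dots,a_n,b_n\},\qquad D_2=\{d\},$$

and with the following units, each having one option.

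| Unit | Supports | Option |
|---|---|---|
| $g_0$ | $a_0,b_0$ | $\{d\}$ |
| $g_1$ | $a_1,b_1$ | $\{a_0,b_0\}$ |
| $g_j$, $2\le j\le n$ | $a_j,b_j$ | $\{b_{j-1}\}$ |
| $h_j$, $1\le j<n$ | $T_j$ | $\{a_j\}$ |
| $h_n$ | $T_n$ | $\{a_n,b_n\}$ |

The base graph has $4n+7$ vertices and contains $J$. Each of the $2n+1$ units adds seven vertices, for a total of $18n+14$. The option of $g_0$ covers $D_2$, and the other options cover $D_1$. By Lemma 5.4(i), $G(J)$ has no strong stable set.

Let $J$ be strongly perfect, and let a nonempty $W$ induce a graph with no strong stable set. We use Lemma 5.4(ii) to show that $W$ is the whole vertex set.

In case (β), no $h_j$ is present. Some $g_j$ is present, since a nonempty set has a cover. Take the largest such $j$. Its supports lie in $D_1\cap W$ but in no option of a present unit, contrary to (∗).

Thus (α) holds. The vertex $d$ lies in $W$ and is covered, so $W$ contains the option vertex of $g_0$. Fix a cover of $D_1\cap W$. By (∗), the supports of $g_0$ force $g_1$ to be busy. If $g_j$ is busy for some $j\ge1$, then $a_j$ forces $h_j$ to be busy, and for $j<n$ the vertex $b_j$ forces $g_{j+1}$ to be busy. Hence $W$ contains every option vertex. Being locked, it contains every path and every support. It also contains $d,z_1,z_3,z_4,z_6$, so it is the whole vertex set. $\square$

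**Corollary 6.3.** *A graph is strongly perfect if and only if it is a proper induced subgraph of a minimal non-strongly-perfect graph. There are $2^{\Omega(N^2)}$ nonisomorphic minimal non-strongly-perfect graphs on at most $N$ vertices.*

**Proof.** The first assertion is immediate from Theorem 6.2. For the second, bipartite graphs are strongly perfect, and at least $2^{\lfloor n^2/4\rfloor}/n!$ of those on $n$ vertices are pairwise nonisomorphic. A graph on $18n+14$ vertices contains at most $2^{18n+14}$ of them as induced subgraphs. $\square$

**Remark 4.** An odd path between two vertices excluded from every strong stable set is a known source of obstructions [4], and Lemma 5.2 uses the same parity effect. The additional ingredient is the options. They let one unit require the presence of others without creating a smaller obstruction.

## 7. Computing the choice function

Let $\varphi_1,\varphi_2$ be CNF formulas, each with at least one variable and one clause. For $k\in\{1,2\}$ write $k'=3-k$, and let $m_k$ be the number of clauses of $\varphi_k$.

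For each $k$, take a *variable unit* for every variable of $\varphi_k$, and *clause units* $c^k_1,\dots,c^k_{m_k}$, where $c_j^k$ has supports $a_j^k,b_j^k$. The two formulas have separate units. Let $D_k$ consist of the supports of the clause units of $\varphi_k$ and the supports of the variable units of the *other* formula $\varphi_{k'}$. The options are as follows.

- A variable unit of $\varphi_k$ has one option for each truth value. It consists of $b^k_{m_k}$ and all $a^k_j$ such that this value satisfies the $j$th clause.
- The only option of $c^k_1$ is the set of all supports of variable units of $\varphi_{k'}$.
- For $j\ge2$, the only option of $c^k_j$ is $\{b^k_{j-1}\}$.

Let $G(\varphi_1,\varphi_2)$ be the graph obtained from the base graph of Lemma 5.4 with $J$ empty. Encoding truth assignments by cliques that avoid a given stable set goes back to Zang [22] (see also [14]). Here we must also control all induced subgraphs.

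**Lemma 7.1.** *If both formulas are satisfiable, then $G(\varphi_1,\varphi_2)$ has no strong stable set. Otherwise it is strongly perfect, each of its strong stable sets contains exactly one $D_k$, and the corresponding formula $\varphi_k$ is unsatisfiable.*

**Proof.** A satisfying assignment of $\varphi_k$, together with the options of its clause units, gives a cover of $D_k$. Lemma 5.4(i) therefore gives both assertions about strong stable sets of the whole graph.

Suppose that some nonempty $W$ induces a graph with no strong stable set. We show that both formulas are satisfiable. In either case of Lemma 5.4(ii), $W$ is locked, some unit is present, and both sets $D_k\cap W$ have covers.

Some variable unit is present. Otherwise, choose a present clause unit $c^k_j$ with $j$ largest. Its supports lie in no option of a present unit, contrary to (∗).

Say that a variable unit of $\varphi_{k'}$ is present, and fix a cover of $D_k\cap W$. By (∗), the supports of this unit force $c^k_1$ to be busy. The vertices $b^k_1,\dots,b^k_{m_k-1}$ then force all the other clause units of $\varphi_k$ to be busy in turn. Hence every $a^k_j$ lies in an option chosen by a variable unit of $\varphi_k$. The chosen truth values satisfy $\varphi_k$.

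In particular, a variable unit of $\varphi_k$ is present. The same argument with $k$ and $k'$ exchanged shows that $\varphi_{k'}$ is satisfiable. $\square$

**Theorem 7.2.** *There is a polynomial-time algorithm that returns a strong stable set for every nonempty strongly perfect input graph if and only if P = NP. Nothing is required of the algorithm on other inputs.*

**Proof.** Whether a given set extends to a strong stable set is a question in $\Sigma_2^p$. If P = NP, it can be answered in polynomial time, and a strong stable set can be built one vertex at a time.

Conversely, suppose that the algorithm exists, and stop it on any input when its time bound is exceeded. We use the self-reduction argument of Selman [19] (see also [6]). Given a CNF formula $\varphi$, process its variables $\xi$ in turn. Run the algorithm on

$$G(\varphi\wedge\xi,\ \varphi\wedge\neg\xi).$$

If it returns a set containing $D_1$, replace $\varphi$ by $\varphi\wedge\neg\xi$. In every other case replace $\varphi$ by $\varphi\wedge\xi$.

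This step preserves satisfiability. If both new formulas are satisfiable, either choice is correct. Otherwise the graph is strongly perfect, the output is a strong stable set, and the discarded formula is unsatisfiable by Lemma 7.1. At the end every variable has been assigned, and the assignment satisfies the original formula if any assignment does. Hence P = NP. $\square$

**Remark 5.** By Lemma 5.1, unless P = NP, even the first step of a correct dual greedy algorithm cannot be carried out in polynomial time for all strongly perfect graphs. The linear program itself is the maximum weight clique problem in a perfect graph, which is solvable in polynomial time [11].

Combining the two constructions gives a precise reason for the difficulty noted in [4].

**Corollary 7.3.** *It is coNP-hard to decide whether a graph is minimal non-strongly-perfect. Hence this class is not in NP unless NP = coNP.*

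**Proof.** Given a CNF formula $\varphi$, let $J=G(\varphi,\varphi)$ and construct $G(J)$. If $\varphi$ is unsatisfiable, then $G(J)$ is minimal non-strongly-perfect by Lemma 7.1 and Theorem 6.2. If $\varphi$ is satisfiable, then its proper induced subgraph $J$ has no strong stable set, so $G(J)$ is not minimal. $\square$

In particular, unless NP = coNP, no collection of basic families and operations generates exactly the minimal non-strongly-perfect graphs by derivations of polynomial length that can be checked in polynomial time.
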